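# ITERATED CONTROL VARIATES WITHOUT THE ITERATION TERM: SHARP SAMPLING THRESHOLDS FOR FOURIER AND JACOBI BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maire's iterated control variates give unbiased estimates of the first $p$ coefficients of a function from independent random points. Their variance is bounded by a cut-off term plus an iteration term, and for some bounded bases no method using such points can avoid the latter. We remove it in dimension one for the Fourier basis with uniform points, and for the Jacobi bases of parameters at least $-1/2$, including Legendre and Tchebychef, with arcsine points. Let $\tau$ exceed $\pi/(4-\pi)$ in the first case and $3\pi/(3\pi-8)$ in the second. For every $f\in L^2$ and all sufficiently large $n\ge\tau p$, we obtain from $n$ independent points unbiased estimates of variance at most $C\|r_p\|^2/n$, where $r_p$ is the remainder after $p$ terms. Both thresholds are sharp. Below them, for every method, the worst ratio of the mean square error to $\|r_p\|^2$ grows at least exponentially with $p$.

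**Keywords:** Monte Carlo integration, Control variates, $L^2$ approximation, Independent sampling, Logarithmic potentials.

## Introduction

A control variate is useful to the extent that it approximates the integrand. Maire [11] proposed to learn it from the sample, by repeatedly estimating the coefficients of the current residual in an orthonormal basis. His main result, Theorem 2.1 of [11], concerns coefficients with $|a_k|\le C_1k^{-L}$, $L>1$. After $M$ steps of $N$ points, with $N$ large enough, the estimates of the first $p$ coefficients are unbiased and, in his notation,

$$\operatorname{Var}(a_k^{(M)})\le 2\Big(\frac{\mu(p)}{p^{2L-1}}+\mu_1\frac{K(p)^{M-1}C(p)^M}{N^M}\Big).$$

The first term is the cut-off term. The second, the iteration term, is present even when $f$ is a combination of the first $p$ basis functions. We ask whether it can be removed while the points remain independent, and how many points this takes. We answer both questions for the three bases to which Maire applies his theorem, using for Legendre polynomials the sampling law that he uses for Tchebychef polynomials.

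The first part of the paper concerns an arbitrary basis. After recalling earlier work, we note that the iteration term cannot always be removed. We then add a starting step to the algorithm and give a condition under which the term disappears.

The second part treats Fourier and Jacobi bases. The condition holds as soon as the number of points per coefficient exceeds an explicit constant, and no method succeeds with a smaller constant. No decay of the coefficients is assumed. The longer proofs are in the appendix.

## 1. A general study of the method

### 1.1. Setting and earlier work

**1.1.1. Notation.** The points are independent, with law $\nu$ on a set $D$. Let $\mu=w\nu$ be a probability measure with $w>0$ almost everywhere. Let $(e_k)_{k\ge1}$ be an orthonormal basis of the real space $L^2(\mu)$ such that

$$w\,e_k^2\le K\qquad(k\ge1).\tag{1}$$

We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and put

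$$V_p=\operatorname{span}(e_1,\dots,e_p),\qquad a_k=\langle f,e_k\rangle,\qquad r_p=f-\sum_{k\le p}a_ke_k .$$

**1.1.2. Independent points.** Wasilkowski and Woźniakowski [18] studied the same iteration for general bases. Krieg [8] obtained optimal orders on classes with regularly decreasing approximation errors by letting $p$ grow along the iteration. Independent points are also of optimal order for $L^2$ recovery on Sobolev classes [9]. These results concern classes of functions, and do not bound the error by a multiple of $\|r_p\|$ for each $f$.

The closest results for an individual $f$ are those of Cohen, Davenport and Leviatan [2] and of Cohen and Migliorati [4] on least squares. They require at least of the order of $p\log p$ points. Their bounds also retain an additive term which depends on the size of $f$. Surveys are given in [10, 17].

**1.1.3. Dependent points.** If the joint law of the points can be chosen, $O(p)$ points give a mean square error $O(\|r_p\|^2)$ for any basis [3]. Any ratio $n/p>1$ suffices [1], and determinantal designs give unbiased estimates [6]. These results do not apply to an independent sample. To our knowledge, a bound $O(\|r_p\|^2)$ from $O(p)$ independent points was not known for the bases of Section 2.

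### 1.2. Description of the algorithm

**1.2.1. The correction steps.** Given $f^{(j-1)}\in V_p$, draw $N$ new points and put

$$a_k^{(j)}=\langle f^{(j-1)},e_k\rangle+\frac1N\sum_{i=1}^N\big(w\,e_k\,(f-f^{(j-1)})\big)(X_i)\quad(k\ge1),\qquad f^{(j)}=\sum_{k\le p}a_k^{(j)}e_k .$$

Maire's algorithm corresponds to $w=1$ and $f^{(0)}=0$.

**1.2.2. The starting step.** We compute $f^{(0)}$ from $N_0$ other points. Choose a finite-dimensional space $W$ whose elements are almost surely determined by their values at these points. Choose also a set $\Omega\subset D$ and a measurable kernel $\Psi$ on $\Omega\times D$.

Let $\mathcal Lu\in W$ be the least squares fit to the values $u(X_i)$, and put

$$\tilde f(x)=\mathcal L\big(\Psi(x,\cdot)f\big)(x),\qquad x\in\Omega .$$

Then $f^{(0)}$ is the orthogonal projection of $\tilde f$ on $V_p$ in $L^2(\Omega,\mu)$. The kernel localises the fit around $x$, as in the classical oversampling formulas for band-limited functions.

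### 1.3. Properties of the algorithm

**1.3.1. The correction steps.** Put $\Delta_j=E\|f-f^{(j)}\|^2$. The following estimate is known [8, 18].

**Lemma 1.1.** *If $\Delta_0<\infty$, then for $j,k\ge1$,*

$$E\,a_k^{(j)}=a_k,\qquad \operatorname{Var}(a_k^{(j)})\le\frac KN\Delta_{j-1},\qquad \Delta_j\le\|r_p\|^2+\frac{Kp}N\Delta_{j-1}.$$

*Proof.* Given the past, each summand has mean $\langle f-f^{(j-1)},e_k\rangle$. By (1), its second moment is at most $K\|f-f^{(j-1)}\|^2$. This gives the first two claims, and Pythagoras' theorem gives the third. □

The iteration term is thus what remains of $\Delta_0$. For some bases it is unavoidable, by a standard example.

**Remark 1.2.** Take the Walsh basis, uniform points on $[0,1]$, and $p$ a power of two. The functions $\pm\sqrt p\,1_{[0,1/p)}$ have norm one and lie in $V_p$. They give the same data with probability $(1-1/p)^n$. Every method therefore has mean square error at least $(1-1/p)^n$ for one of them, although $r_p=0$.

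**1.3.2. The starting step.** Define

$$Y_n(W,x)=\sup\Big\{u(x)^2:\ u\in W,\ \sum_{i=1}^nu(X_i)^2\le1\Big\}.$$

Adding a point cannot increase this quantity.

**Theorem 1.3.** *Assume that*

*(i) $\Psi(x,x)=1$ and $\Psi(x,\cdot)v\in W$ for all $x\in\Omega$ and $v\in V_p$,*

*(ii) $\|v\|^2\le2\int_\Omega v^2d\mu$ for all $v\in V_p$, and $\int_\Omega\Psi(x,y)^2d\mu(x)\le Bw(y)$ for all $y$,*

*(iii) $E\,Y_{N_0-1}(W,x)\le\Gamma$ for all $x\in\Omega$.*

*Then, for every $f\in L^2(\mu)$ and every $k$,*

$$\Delta_0\le(1+2N_0B\Gamma)\|r_p\|^2,\qquad \operatorname{Var}(a_k^{(1)})\le\frac KN(1+2N_0B\Gamma)\|r_p\|^2 .$$

*Proof.* By (i), the linear map $f\mapsto f^{(0)}$ is the identity on $V_p$. Writing $r=r_p$, we get from (ii)

$$\|f-f^{(0)}\|^2\le\|r\|^2+2\int_\Omega\tilde r^{\,2}d\mu .$$

The fit $\mathcal L$ does not increase the sum of squares over the sample, so

$$\tilde r(x)^2\le Y_{N_0}(W,x)\sum_i\Psi(x,X_i)^2r(X_i)^2 .$$

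In the $i$th term, bound $Y_{N_0}$ by the same quantity computed without $X_i$. By independence,

$$E\,\tilde r(x)^2\le N_0\Gamma\int\Psi(x,y)^2r(y)^2d\nu(y).$$

Integrate over $\Omega$, and apply (ii) and Lemma 1.1. □

## 2. The one-dimensional case

We consider two cases, indexed by $s$.

- **$s=1$ (Fourier).** Here $\mu=\nu$ is uniform on $\mathbb T=\mathbb R/\mathbb Z$. The basis is $1,\sqrt2\cos2\pi x,\sqrt2\sin2\pi x,\sqrt2\cos4\pi x,\dots$, so (1) holds with $K=2$.
- **$s=2$ (Jacobi).** Here $\nu$ has density $1/(\pi\sqrt{1-y^2})$ on $[-1,1]$. The measure $\mu$ is proportional to $(1-y)^{\alpha_1}(1+y)^{\alpha_2}dy$, with $\alpha_1,\alpha_2\ge-1/2$, and $e_k$ is its orthonormal polynomial of degree $k-1$. Then (1) holds with $K$ depending only on $\alpha_1,\alpha_2$ [13].

In the second case we put $y=\cos2\pi x$. Functions on $[-1,1]$ become even functions on $\mathbb T$, and the points can be taken uniform on $\mathbb T$. Define

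$$\beta(\theta)=\frac2\pi\int_0^\infty\frac{e^{-\theta u}}{\cosh u}\,du=\frac4\pi\int_0^1\frac{t^\theta}{1+t^2}\,dt,\qquad \tau_s=\frac1{\beta(2s)} .$$

Thus

$$\tau_1=\frac{\pi}{4-\pi}\approx3.660,\qquad \tau_2=\frac{3\pi}{3\pi-8}\approx6.615 .$$

### 2.1. The critical number of points

**Theorem 2.1.** *(a) Let $\tau>\tau_s$. There are $C$ and $n_0$, depending only on $\tau$ and the basis, with the following property. For $n\ge n_0$, a starting step and one correction step, using $n$ independent points in all, give estimates $\hat a_k$ which are linear in the values of $f$. For every $f\in L^2(\mu)$, every $k\ge1$ and every $p\le n/\tau$,*

$$E\,\hat a_k=a_k,\qquad \operatorname{Var}(\hat a_k)\le\frac Cn\|r_p\|^2,$$

*and*

$$E\Big\|f-\sum_{k\le p}\hat a_ke_k\Big\|^2\le\Big(1+\frac{Cp}n\Big)\|r_p\|^2 .$$

*(b) Let $0<\tau<\tau_s$. There are $c>0$ and $p_0$ with the following property. Let $p\ge p_0$ and $n\le\tau p$. Let $\hat f$ be any measurable function of $(X_i,f(X_i))_{i\le n}$ and of independent auxiliary randomness. If*

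$$E\|f-\hat f\|^2\le A\|r_p\|^2\quad\text{for all }f\in L^2(\mu),$$

*then $A\ge e^{cp}$.*

Part (b) covers biased and nonlinear methods. In Section 3.1 the theorem is deduced from the following estimates.

**Proposition 2.2.** *(a) If $\tau>\tau_s$, there is $\Gamma$ such that $E\,Y_n(V_p,x)\le\Gamma$ for all large $p$, all $n\ge\tau p$ and all $x\in\mathbb T$.*

*(b) If $0<\tau<\tau_s$, there is $c>0$ such that $E\,Y_n(V_p,0)\ge e^{cp}$ for all large $p$ and all $n\le\tau p$. Here $0$ is the origin of $\mathbb T$.*

The proof occupies Sections 3.2 to 3.5.

### 2.2. Order of the method

Taking $p=\lfloor n/\tau\rfloor$ and summing the tail of the coefficients gives the following.

**Corollary 2.3.** *In the setting of Theorem 2.1(a), if $|a_k|\le C_1k^{-L}$ with $L>1/2$, then*

$$\operatorname{Var}(\hat a_k)\le\frac{C\,C_1^2}{(2L-1)\,n\,\lfloor n/\tau\rfloor^{2L-1}} .$$

*If $|a_k|\le C_1e^{-\gamma k}$ with $\gamma>0$, the mean square error of the approximation with $\lfloor n/\tau\rfloor$ terms is $O(e^{-2\gamma n/\tau})$.*

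**Remark 2.4.** For polynomial decay, the order $n^{-(L-1/2-\varepsilon)}$ of [11] becomes $n^{-L}$. This order can also be obtained from Krieg's method [8], whose parameters depend on $L$. Here neither the estimates nor $C$ depend on $L$.

For geometric decay, Lemma 1.1 with $f^{(0)}=0$ gives a bound of the form $e^{-2\gamma p}+e^{-cn/p}$, hence at best $e^{-c'\sqrt n}$. Rescaling the example of Remark 1.2, with $p$ close to $\sqrt n$, shows that no bound valid for all bounded bases improves on $\sqrt n$ in this exponent. Corollary 2.3 replaces $\sqrt n$ by $n$.

### 2.3. Application to the Fourier basis

Let $p$ be odd and $n\ge p$. Put $e=(e_1,\dots,e_p)^T$ and $G=\sum_ie(X_i)e(X_i)^T$. Then $Y_n(V_p,x)=e(x)^TG^{-1}e(x)$, and translation invariance gives

$$E\operatorname{tr}G^{-1}=E\,Y_n(V_p,0).$$

This is the mean square error of ordinary least squares when an element of $V_p$ is observed with unit white noise, a problem studied through random Vandermonde matrices in [14]. By Proposition 2.2, as $p\to\infty$ with $n/p\to\tau$, it stays bounded if $\tau>\pi/(4-\pi)$. It grows at least exponentially if $\tau<\pi/(4-\pi)$.

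### 2.4. Application to the Legendre and Tchebychef bases

These bases correspond to $\alpha_1=\alpha_2=0$ and $\alpha_1=\alpha_2=-1/2$. Their threshold is larger because an empty interval at an end of $[-1,1]$ corresponds on $\mathbb T$ to a single gap made of two symmetric halves.

For the Legendre basis, no order was obtained in [11], where the points are uniform. With arcsine points, $2\hat a_1$ is an unbiased estimate of $\int_{-1}^1f(y)\,dy$. Its variance is at most $4C\|r_p\|^2/n$ whenever $n\ge\max(n_0,6.62\,p)$.

## Conclusion

For Fourier and Jacobi expansions, a starting step removes the iteration term from Maire's theorem, and the least possible number of independent points per coefficient is determined. We have not decided what happens at the critical ratio, and the constant $C$ is not explicit. The corresponding thresholds in several dimensions remain to be found.

## 3. Appendix

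For $x\in\mathbb T$, let $|x|$ be the distance to $0$ and put $z(x)=e^{2\pi ix}$. Let $\mathcal T_q$ be the space of real trigonometric polynomials of degree at most $q$. If $v\in\mathcal T_q$, then $z^qv$ is a polynomial in $z$ of degree at most $2q$. We also use

$$D_l(x)=\frac1l\sum_{j=0}^{l-1}z(x)^j,\qquad |D_l(x)|\le\min\Big(1,\frac1{2l|x|}\Big).$$

Constants $C$ may change from line to line. Other auxiliary letters are local to each subsection.

### 3.1. Proof of Theorem 2.1

**(a)** Since $\|r_p\|$ decreases with $p$, it suffices to prove the variance bound for $p=\lfloor n/\tau\rfloor$. The last inequality of (a) then follows from Pythagoras' theorem.

On $\mathbb T$, the weight $w$ is comparable to $|x|^a|x-\frac12|^b$. Here $a=b=0$ if $s=1$, and $a=2\alpha_1+1$, $b=2\alpha_2+1$ if $s=2$. Fix an integer $h\ge a+b+1$ and a small $\varepsilon>0$. Put $l=\lceil\varepsilon p\rceil$, and let $\delta(x)$ be the distance from $x$ to $\{0,\frac12\}$. Define

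$$\psi(x)=|D_l(x)|^{2h},\qquad \chi(x)=(1-|D_l(2x)|^2)^h,\qquad \Omega=\Big\{\delta(x)\ge\frac1{8Kp}\Big\}.$$

For $l\ge2$, the function $1-|D_l(x)|^2$ is comparable to $\min(1,l^2|x|^2)$, uniformly in $l$. So $\chi$ is comparable to $\min(1,l\delta)^{2h}$, and $1/\chi\le C$ on $\Omega$. Take $W=V_{p+6hl+1}$ and

$$\Psi(x,y)=\psi(y-x)\frac{\chi(y)}{\chi(x)}\quad(s=1),\qquad \Psi(x,y)=\frac{\psi(y-x)+\psi(y+x)}{1+\psi(2x)}\,\frac{\chi(y)}{\chi(x)}\quad(s=2).$$

This kernel has degree at most $3hl$ in $y$, and it is even in each variable when $s=2$. Hence condition (i) of Theorem 1.3 holds.

For $v\in V_p$, (1) gives $wv^2\le Kp\|v\|^2$. The complement of $\Omega$ has length $1/(2Kp)$, which proves the first half of (ii). For the second half, put $w_l(x)=(|x|+1/l)^a(|x-\frac12|+1/l)^b$. Then

$$w(x)\le Cw_l(x)\le C(1+l|x-y|)^{a+b}w_l(y),\qquad \chi^2w_l\le Cw,\qquad \psi(x)\le C(1+l|x|)^{-2h}.$$

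It follows that $\chi(y)^2\int\psi(y-x)^2w(x)\,dx\le Cw(y)/l$. Since $w$ is even, (ii) holds with $B=C/p$.

Finally take $N=\lceil\varepsilon n\rceil$ and $N_0=n-N$. For $\varepsilon$ small and $n$ large, $(N_0-1)/\dim W\ge(\tau+\tau_s)/2$. Proposition 2.2(a) gives (iii), and the points almost surely determine the elements of $W$. As $N_0B\le C$, Theorem 1.3 and Lemma 1.1 prove (a).

**(b)** We use a Gaussian prior, as is standard for linear regression [12]. Let $f=v+\xi$, where $v\in V_p$ has independent $\mathcal N(0,\sigma^2)$ coefficients. The function $\xi$ is independent of $v$, and takes independent $\mathcal N(0,1)$ values on the pieces of a partition of $D$ into $2^j$ equal intervals. Then $\|r_p\|\le\|\xi\|$ and $E\|\xi\|^2=1$. If $\hat v$ is the projection of $\hat f$ on $V_p$, we get

$$E\|v-\hat v\|^2\le2A+2 .$$

By Bernstein's inequality, every $u\in V_p$ satisfies $|u|\ge\frac12\max|u|$ on an arc of length at least $1/(Cp)$. Therefore $u(0)^2\le Cp^{1+a+b}\|u\|^2$, and

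$$E\big(v(0)-\hat v(0)\big)^2\le Cp^{1+a+b}(A+1).$$

When the points fall in distinct pieces, the conditional variance of $v(0)$ given the data is $e(0)^T(G+\sigma^{-2}I)^{-1}e(0)$, where $e$ and $G$ are defined as in Section 2.3. This expression increases to $Y_n(V_p,0)$ as $\sigma\to\infty$. Letting $j\to\infty$ and then $\sigma\to\infty$ gives

$$E\,Y_n(V_p,0)\le Cp^{1+a+b}(A+1).$$

Proposition 2.2(b) completes the proof. □

### 3.2. An inequality for conjugate functions

Let $\mathcal G$ be the set of nonnegative functions $g(x)=\operatorname{Re}F(z(x))$, where $F$ is holomorphic near the closed unit disc and $|\operatorname{Im}F|\le\pi/2$ on that disc. This set is convex, contains the nonnegative constants, and is invariant under $x\mapsto-x$.

The next lemma produces the thresholds. Its proof uses a harmonic majorant in a strip, in the manner of Davis [5].

**Lemma 3.1.** *For $g\in\mathcal G$ and $\theta>0$,*

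$$\int_{\mathbb T}e^{-\theta g}\le\exp\Big(-\theta\beta(\theta)\int_{\mathbb T}g\Big).$$

*Proof.* Write $\beta=\beta(\theta)<1$. Let $h(u,y)$ be the bounded harmonic function in the strip $|y|<\pi/2$ with values $e^{-\theta|u|}$ on both sides. It is the convolution of $e^{-\theta|u|}$ with the even probability density

$$k_y(u)=\frac{\cos y\,\cosh u}{\pi(\cosh^2u-\sin^2y)} .$$

Both $e^{-\theta|u|}$ and $k_y/k_0$ are nonincreasing in $|u|$. Chebyshev's correlation inequality for the law $k_0$ gives $h(0,y)\ge h(0,0)=\beta$.

On the half-strip $u\ge0$, put

$$H(u,y)=1-\theta\int_0^uh(u',y)\,du' .$$

This function is harmonic because $h$ is even in $u$. It lies in $[0,1]$ because $\int_0^\infty h(u,y)\,du=1/\theta$. It is continuous up to the boundary of the half-strip, where it equals $e^{-\theta u}$.

We apply the maximum principle for bounded functions twice. First, $e^{-\theta u}$ is subharmonic, so $e^{-\theta u}\le H$. Second, $h-\beta H$ is harmonic and nonnegative on the boundary, hence everywhere. Thus $\partial_uH\le-\theta\beta H$, and $H\le e^{-\theta\beta u}$.

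The lemma is clear if $F$ is constant. Otherwise $F$ maps the open disc into the open half-strip, and the mean value property gives

$$\int e^{-\theta g}\le\int H(F(z(x)))\,dx=H(F(0))\le e^{-\theta\beta\int g}.\qquad\square$$

### 3.3. Polynomials which are small at many points

We use the following fact about balayage [16, Section II.4]. Let $E\subset\mathbb C$ be a finite union of nondegenerate closed circular arcs or segments, with connected complement. Let $g_E$ be the Green function of the complement with pole at infinity. For $\xi\notin E$, the harmonic measure $\omega_\xi$ is a probability measure on $E$, and

$$g_E(\xi)+\int\log|z-\zeta|\,d\omega_\xi(\zeta)-\log|z-\xi|\ge0\quad(z\in\mathbb C),\qquad\text{with equality on }E.\tag{2}$$

The next lemma collects two classical facts.

**Lemma 3.2.** *Let $P$ be a polynomial of degree at most $d$, where $d\ge1$. Let $|z^*|=1$ and $|P(z^*)|=T>0$.*

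*(a) There is a polynomial $\tilde P$ of the same degree, with all its zeros on the unit circle, such that $|\tilde P(z^*)|=T$ and $|\tilde P|\le|P|$ on the circle.*

*(b) The set $\{x:|P(z(x))|\le1\}$ has measure at most $eT^{-1/d}$.*

*Proof.* Put $\phi(z)=1/(z-z^*)$. A zero $\zeta$ contributes to $|P(z)|/T$ the factor $|z-z^*|\,|\phi(z)-\phi(\zeta)|$. The image of the circle under $\phi$ is a line. Replacing each $\phi(\zeta)$ by its orthogonal projection on this line proves (a).

If the zeros of $\tilde P$ are the $z(x_k)$, then $|\tilde P(z(x))|\ge T\prod_k2|x-x_k|$. The mean of $\log(2|x-x_k|)$ over a set of measure $\delta>0$ is at least $\log\delta-1$. For the set in (b), this gives $0\ge\log T+d(\log\delta-1)$. □

Divide $\mathbb T$ into the $m$ *cells* $[j/m,(j+1)/m)$. Given $0<\eta<1/4$, the *core* of a cell consists of its points at distance at least $\eta/m$ from both ends.

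Where a polynomial is large on average, it can be small at a point only if it has zeros nearby. This principle underlies Rakhmanov's constrained equilibrium problem [15]. We need the following quantitative form.

**Lemma 3.3.** *Fix $\eta$ and an integer $b\ge1$. There are $m_0$ and $C$, depending only on $\eta$ and $b$, with the following property. Let $m\ge m_0$, $1\le d\le m$ and $t>0$. Let $P$ have degree at most $d$, with $|P(z(x^*))|=e^t$ for some $x^*$. Let $O$ be a family of cells, each having in its core a point $x$ with $|P(z(x))|\le1$. Then there is $g\in\mathcal G$ such that*

$$\sup g\le(1+\eta)\inf g\quad\text{on every arc of length }b/m,\tag{3}$$

$$\sum_{J\in O}m\int_Jg\le(1+2\eta)\,d\int_{\mathbb T}g-t+C.\tag{4}$$

*Proof.* By Lemma 3.2 we may assume that the zeros of $P$ are points $z(x_k)$.

*Smoothing.* Put $R=4\pi b/\log(1+\eta)$, $m_0=2R$ and $\varrho=1-R/m$. Define

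$$L(x)=\log|1-z(x)|,\qquad L_\varrho(x)=\log|1-\varrho z(x)|,\qquad \Pi(x)=\frac{1-\varrho^2}{|1-\varrho z(x)|^2}.$$

Then $L_\varrho=\Pi*L$, and both $L$ and $L_\varrho$ have mean zero. From $|1-\varrho z|^2=(1-\varrho)^2+\varrho|1-z|^2$ we get

$$-\frac Rm\le L_\varrho-L\le\frac{(R/m)^2}{2|1-z|^2}.$$

Consequently

$$\int|L_\varrho-L|\le\frac{2R}m,\qquad (L_\varrho-L)(x)\le\frac Cm\Pi(x)\quad\text{if }|x|\ge\frac\eta m.\tag{5}$$

Differentiation gives $|L_\varrho''|\le Cm\Pi$ and $|\Pi'|\le(4\pi m/R)\Pi$. The last bound shows that the convolution of $\Pi$ with any positive measure satisfies (3).

Put $U(x)=\log|P(\varrho z(x))|$ and $\sigma(x)=\sum_k\Pi(x-x_k)$. Split $O$ into three families:

- $O_1$ consists of the cells which contain some $x_k$.
- $O_2$ consists of the other cells on which $\sigma\ge m/\eta$ throughout.
- $O_3$ consists of the remaining cells.

We have $|O_1|\le d$, and $|O_2|\le\eta d$ because $\int\sigma\le d$. If $O_3$ is empty, a large constant $g$ therefore satisfies (4). Assume from now on that it is not empty.

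*The cells of $O_3$.* On such a cell $J$, (3) gives $\sigma\le2m/\eta$, so $|U''|\le Cm^2$. Let $x$ be a point of its core with $|P(z(x))|\le1$. By (5),

$$U(x)\le\sum_k(L_\varrho-L)(x-x_k)\le C .$$

Move from $x$ in a direction in which the derivative of $U$ is nonpositive. Taylor's formula gives a closed arc $J'\subset\overline J$, of length $\eta/m$, on which $U\le C$. Let $E$ be the union of these arcs.

We also have $U(x^*)\ge t-dR/m\ge t-R$. If $x^*\in E$, then $t\le C$ and $g=0$ works. Assume that $x^*\notin E$.

*Construction of $g$.* By (2), there are a probability measure $\omega$ on $E$ and a constant $c\ge0$ such that

$$g_0=c+L*\omega-L(\cdot-x^*)$$

is nonnegative and vanishes on $E$. Let

$$g=\Pi*g_0=c+L_\varrho*\omega-L_\varrho(\cdot-x^*).$$

Then $g\ge0$, $\int g=c$, and (3) holds. By (5), $m\int|g-g_0|\le4R$.

On the unit circle, $g$ is the real part of

$$c+\int\log\frac{1-\varrho\zeta z(-y)}{1-\varrho\zeta z(-x^*)}\,d\omega(y),\qquad|\zeta|<1/\varrho .$$

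For each $y$, the fraction maps this disc onto a half-plane whose boundary passes through $0$. The imaginary part of the integral therefore has oscillation at most $\pi$. After subtracting an imaginary constant, we see that $g\in\mathcal G$.

*Proof of (4).* Put $\Sigma=\sum_kg(x_k)=\int g_0\sigma$. Since $L_\varrho$ is even,

$$\Sigma=c\deg P+\int U\,d\omega-U(x^*)\le dc-t+C .$$

Using (3), the definition of $O_2$, and the vanishing of $g_0$ on $E$, we obtain

$$\sum_{J\in O_1}m\int_Jg\le(1+\eta)\Sigma,\qquad \sum_{J\in O_2}m\int_Jg\le\eta\Sigma+4R,$$

$$\sum_{J\in O_3}m\int_Jg\le\frac{(1+\eta)m}\eta\int_Eg\le\frac{8R}\eta .$$

Adding these inequalities proves (4). □

### 3.4. Proof of Proposition 2.2(a)

Let $q=\lfloor sp/2\rfloor$, $d=2q$ and $\lambda=\min(\tau/s,4)$. Then $V_p\subset\mathcal T_q$, $n\ge\lambda d$ and $\lambda>\tau_s/s>3.3$. By monotonicity we may take $n=\lceil\lambda d\rceil$. Throughout, $d$ is large and the constants depend only on $\lambda$ and $s$.

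Let $\mathcal X=\{X_i\}$ if $s=1$ and $\mathcal X=\{\pm X_i\}$ if $s=2$. Put

$$\Lambda(x)=\sup\{|v(x)|:\ v\in\mathcal T_q,\ |v|\le1\text{ on }\mathcal X\}.$$

Since $Y_n(V_p,x)\le\Lambda(x)^2$, it suffices to find $\theta'>2$ such that

$$\mathbb P(\Lambda(x)>e^t)\le Ce^{-\theta't}\qquad(t\ge1,\ x\in\mathbb T).\tag{6}$$

**3.4.1. Large values of $t$.** We use a standard sample compression argument. Choose $d+1$ points of $\mathcal X$ which maximise the absolute value of the interpolation determinant for $\mathcal T_q$. By Cramer's rule, the corresponding Lagrange polynomials are bounded by one on $\mathcal X$. If $\Lambda(x)>e^t$, one of them exceeds $e^t/(d+1)$ in absolute value at $x$.

There are at most $(d+1)4^n$ ways to choose the labelled points and the polynomial. For each choice, at least $n-d-1$ of the $X_i$ are independent of that polynomial, and they must all fall where its modulus is at most one. Lemma 3.2(b) gives

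$$\mathbb P(\Lambda(x)>e^t)\le(d+1)4^n\big(2e\cdot e^{-t/d}\big)^{n-d-1}\le C^de^{-2.25t}.$$

So there is a constant $A$ such that this probability is at most $e^{-2.2t}$ for $t\ge Ad$.

**3.4.2. Choice of constants.** We have $s\lambda\beta(2s)>1$. By continuity, choose $\theta>2$ and $0<\varepsilon<\min(\theta-2,1/3)$ with

$$s\lambda\beta(s\theta)\ge1+4\varepsilon .$$

Put $c_1=(A+1)/\varepsilon$. Next choose $\eta\in(0,1/4)$ and an integer $\kappa\ge2$ such that

$$(1+\eta)(1+2\eta)(1+\varepsilon)\le1+2\varepsilon,\qquad s\lambda\,(3\eta+2/\kappa)\,e^{s\theta c_1}\le\varepsilon.\tag{7}$$

Finally choose an integer $b\ge1$ with $69\kappa\log(b+1)\le\varepsilon^3b$.

We use $m=\kappa d$ cells, grouped into *blocks* of $b$ consecutive cells. The last block may be shorter.

**3.4.3. Localisation.** Let $I$ be an arc of length $1/d$. Denote by $\mathcal B(I,t)$ the set of samples for which there are $v\in\mathcal T_q$ and $x^*\in I$ with

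$$|v(x^*)|=e^t,\qquad |v(y)|\le e^t(1+d|y-x^*|)\quad(y\in\mathbb T),\qquad |v|\le1\text{ on }\mathcal X .$$

We shall prove that

$$\mathbb P(\mathcal B(I,t))\le Ce^{-(\theta-\varepsilon)t}\qquad(1\le t\le(A+1)d).\tag{8}$$

This implies (6). Indeed, let $1\le t\le Ad$, and suppose that $|v(x)|>e^t$ and $|v|\le1$ on $\mathcal X$. Let $x^*$ maximise $|v(y)|/(1+d|y-x|)$, and put $j=\lfloor d|x^*-x|\rfloor$. Then

$$|v(x^*)|\ge e^t(1+j),\qquad |v(y)|\le|v(x^*)|(1+d|y-x^*|).$$

Scaling $v$ down, we find that the sample belongs to $\mathcal B(I,t+\log(1+j))$ for one of two arcs $I$ determined by $x$ and $j$. Summing (8) over $j$ gives (6), with $\theta'=\min(2.2,\theta-\varepsilon)$.

To prove (8), take $v$ and $x^*$ as in the definition of $\mathcal B(I,t)$. Put $h=\lceil2t\rceil\le3t$ and $l=\lceil\varepsilon d/h\rceil$, and define

$$P(z(y))=z(y)^q\,v(y)\,D_l(y-x^*)^h .$$

This polynomial has degree at most $(1+\varepsilon)d$. Its modulus is $e^t$ at $x^*$ and at most one on $\mathcal X$. If $d|y-x^*|=ut$ with $u\ge34/\varepsilon^2$, then

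$$|P(z(y))|\le2ut\,e^t\Big(\frac3{2\varepsilon u}\Big)^{2t}\le\Big(\frac{9e^2}{2\varepsilon^2u}\Big)^t\le1 .$$

Hence $|P|\le1$ outside an arc $H$ which depends only on $I$ and $t$, and whose length is at most $69t/(\varepsilon^2d)$. We allow $H=\mathbb T$.

**3.4.4. Reduction to few test functions.** Call a cell *occupied* if its core meets $\mathcal X$. The *type* of a sample is the list of the numbers of occupied cells in the blocks which meet $H$. At most $69\kappa t/(\varepsilon^2b)+3$ blocks meet $H$, so there are at most $Ce^{\varepsilon t}$ types.

For each type which occurs in $\mathcal B(I,t)$, fix one representative sample in $\mathcal B(I,t)$ and its polynomial $P$. Apply Lemma 3.3 with degree bound $(1+\varepsilon)d$. For $O$, take the occupied cells of the representative together with all cells of the blocks which do not meet $H$. We obtain a function $g\in\mathcal G$ which depends only on the type. Put

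$$c=\int g,\qquad S=\sum_{J\text{ occupied}}\sup_Jg .$$

In each block, any sample of this type has at most as many occupied cells as $O$ has cells. By (3), (4) and (7), every such sample satisfies

$$S\le(1+2\varepsilon)dc-t+C_2,$$

where $C_2\ge0$ is a constant. We may assume $t\ge C_2$, since (8) is trivial otherwise.

If $c>c_1$, replace $g$ by $(c_1/c)g$. The new sum satisfies

$$S\le(1+2\varepsilon)dc_1\le(1+3\varepsilon)dc_1-t,$$

because $t\le\varepsilon dc_1$. In all cases, each type gives a function $g\in\mathcal G$, satisfying (3) and of mean $c\le c_1$, for which

$$S\le(1+3\varepsilon)dc-t+C_2\le2dc.\tag{9}$$

It remains to show that, for a fixed such $g$, the event (9) has probability at most $Ce^{-\theta t}$.

**3.4.5. The exponential estimate.** Let $S_i$ be the value of $S$ for the sample $X_1,\dots,X_i$, with $S_0=0$. Put $\tilde g=g$ if $s=1$, and $\tilde g(x)=(g(x)+g(-x))/2$ if $s=2$. Then $\tilde g\in\mathcal G$ and $\int\tilde g=c$.

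Let $F_i$ be the set of points which lie in no core, or in a cell already occupied before step $i$. If $X_i\notin F_i$, then $S_i-S_{i-1}\ge s\tilde g(X_i)$. For $s=2$ this uses the fact that $m$ is even, so that $X_i$ and $-X_i$ occupy two distinct new cells.

The set $F_i$ is symmetric when $s=2$. On the event $S_{i-1}\le2dc$, (3) gives

$$\int_{F_i}\tilde g=\int_{F_i}g\le2\eta(1+\eta)c+\frac{S_{i-1}}m\le\Big(3\eta+\frac2\kappa\Big)c .$$

On this event, Lemma 3.1 and (7) yield

$$\begin{aligned}
E\big(e^{-\theta(S_i-S_{i-1})}\mid X_1,\dots,X_{i-1}\big)
&\le\int e^{-s\theta\tilde g}+\int_{F_i}(1-e^{-s\theta\tilde g})\\
&\le e^{-s\theta\beta(s\theta)c}+s\theta(3\eta+2/\kappa)c\\
&\le\exp\Big(-s\theta c\big[\beta(s\theta)-(3\eta+2/\kappa)e^{s\theta c_1}\big]\Big)\\
&\le e^{-\theta(1+3\varepsilon)c/\lambda}.
\end{aligned}$$

Since $S_i$ is nondecreasing and $n\ge\lambda d$, induction gives

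$$E\big(e^{-\theta S}1_{S\le2dc}\big)\le e^{-\theta(1+3\varepsilon)dc}.$$

By Markov's inequality, (9) has probability at most $e^{-\theta(t-C_2)}$. Summing over the types proves (8). □

### 3.5. Proof of Proposition 2.2(b)

We may take $n=\lfloor\tau p\rfloor$. Put $\theta=2s$ and $\beta=\beta(\theta)$, so that $\tau\beta<1$. Let $q=\lfloor s(p-1)/2\rfloor$ and $d=2q$. Then $sn=\tau d+O(1)$.

We shall lower the density of the points near $0$, and construct a polynomial which vanishes at all the points that remain there.

**3.5.1. A change of measure.** Fix a small $b>0$ and use the variable $u=b\cot\pi x$. The uniform law becomes

$$d\nu=\frac{b\,du}{\pi(u^2+b^2)} .$$

Let $g$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity. It vanishes on $[-1,1]$, and

$$g(\pm\cosh t)=t\quad(t\ge0),\qquad g(ib)=\operatorname{arsinh}b .$$

Put $Z=\int e^{-\theta g}d\nu$ and $d\rho=Z^{-1}e^{-\theta g}d\nu$. Let $\rho_1$ be the restriction of $\rho$ to $|u|>1$. Using $u^2+b^2\ge u^2$ and the substitution $|u|=\cosh t$, we get

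$$1-Z\le\frac{2b}\pi\int_0^\infty(1-e^{-\theta t})\frac{\sinh t}{\cosh^2t}\,dt=b\theta\beta,\qquad \int\frac{|u|}{\sqrt{u^2-1}}\,d\rho_1(u)\le\frac{b\beta}Z.\tag{10}$$

**3.5.2. The distribution of the other zeros.** With the harmonic measures of (2) for $E=[-1,1]$, define the symmetric measure

$$\sigma=\omega_{ib}-\tau\int\omega_u\,d\rho_1(u).$$

With respect to $dy/(\pi\sqrt{1-y^2})$, the measures $\omega_{ib}$ and $(\omega_u+\omega_{-u})/2$ have the classical densities

$$\frac{b\sqrt{1+b^2}}{y^2+b^2}\qquad\text{and}\qquad\frac{|u|\sqrt{u^2-1}}{u^2-y^2}.$$

The first is smallest, and the second largest, at $y=\pm1$. By (10), the density of $\sigma$ is at least

$$b\Big(\frac1{\sqrt{1+b^2}}-\frac{\tau\beta}Z\Big),$$

which is positive for small $b$. Thus $\tau\rho_1+\sigma$ is a probability measure, and $\tau\rho_1$ has mass less than one. For $y\in[-1,1]$, (2) gives

$$\int\log|y-u|\,d(\tau\rho_1+\sigma)(u)=\log|y-ib|-\gamma,\qquad\text{where }\gamma=g(ib)-\tau\int g\,d\rho.\tag{11}$$

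**3.5.3. Construction of the polynomial.** Draw the sample $u_1,\dots,u_n$ with law $\rho$. List the $u_i$ with $|u_i|>1$, together with their opposites if $s=2$. With probability tending to one, the list has fewer than $d$ entries. Complete it to $d$ entries with the midpoint quantiles of $\sigma$, normalised to mass one.

Let $P$ be the monic polynomial with these zeros, which is even if $s=2$. Put

$$v(x)=\frac{P(u)}{(u^2+b^2)^q}=b^{-d}\sin^d(\pi x)\,P(b\cot\pi x).$$

This is a form of degree $2q$ in $\cos\pi x$ and $\sin\pi x$. Hence $v\in V_p$, and $v(0)=1$.

Fix $\delta>0$. For $y\in[-1,1]$, the quantity $d^{-1}\log|P(y)|$ is at most the average of $\log|y-u+i\delta|$ over the zeros $u$. These functions of $y$ are Lipschitz, uniformly in $u$. By the law of large numbers, the average converges in probability, uniformly in $y$, to

$$\int\log|y-u+i\delta|\,d(\tau\rho_1+\sigma)(u).$$

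As $\delta$ decreases to $0$, this integral decreases to the continuous function in (11), uniformly by Dini's theorem.

So for each $\varepsilon>0$, with probability tending to one, $|v|\le e^{-\gamma d+\varepsilon p}$ wherever $|u|\le1$. Since $v$ vanishes at all the other sample points,

$$Y_n(V_p,0)\ge n^{-1}e^{2\gamma d-2\varepsilon p}.$$

**3.5.4. Return to the uniform law.** The density of $\nu^{\otimes n}$ with respect to $\rho^{\otimes n}$ is $Z^n\exp(\theta\sum_ig(u_i))$. With probability tending to one under $\rho$, it is at least $Z^n\exp(\theta n\int g\,d\rho-\varepsilon p)$.

Multiply this by the preceding bound. The terms in $\int g\,d\rho$ cancel up to $O(1)$, because $\theta n=2\tau d+O(1)$. Letting $\varepsilon\to0$ and using (10), we obtain

$$\liminf_{p\to\infty}\frac1p\log E\,Y_n(V_p,0)\ge\theta\operatorname{arsinh}b+\tau\log Z\ge\theta b(1-\tau\beta)-O(b^2).$$

The right-hand side is positive for small $b$. □
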